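# A Short Proof of the Regret Bound for Scheduling Servers with Stochastic Bilinear Rewards

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the regret bound of Kim and Vojnović for multi-class, multi-server queueing systems in which servers are shared by weighted proportional fairness and bilinear assignment rewards are learned online. The known proof rests on estimates involving Lagrange multipliers and on a separate mean queue length theorem, obtained by coupling. We replace both by a one-step drift inequality for a single queue. The only result we quote is the standard confidence bound for ridge regression. Our bound is stronger than the original: it does not deteriorate as the load approaches capacity or as a job class becomes rare, and it allows non-identical mean service times in the whole capacity region. We also correct a normalization in the original confidence radius.

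**Key words:** Scheduling, queueing systems, bilinear rewards, weighted proportionally fair allocation, regret, Lyapunov drift

## 1. Introduction

A platform that assigns jobs to servers often has to learn the value of each kind of assignment while it keeps up with arriving work. Kim and Vojnović (2021) studied this problem when mean rewards are bilinear in known features of jobs and servers. Their algorithm maximizes, in each time step, an optimistic estimate of net reward plus a weighted proportional fairness term. Their main theorem (Theorem 1 there, Corollary 1 below) bounds its regret over $T$ time steps. With suitable tuning, the bound is of order $\sqrt T$ up to logarithmic factors.

The learning part of their proof is a linear bandit argument. The queueing part has to deal with two difficulties.

First, servers choose jobs independently, so several servers may choose the same job. The service lost in these collisions is bounded by comparing the allocations of different classes through the Karush-Kuhn-Tucker (KKT) conditions.

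Second, the regret decomposition contains the mean queue length at the horizon. This is bounded by a separate theorem, which uses two queue length thresholds, a stochastic domination of departures, and a coupling with a Geom/Geom/$n$ queue.

Altogether, the proof takes ten lemmas and imports three more from Hsu et al. (2022).

### 1.1. Our contributions

We prove the theorem with three short lemmas, using two observations.

The first is that collisions need no separate estimate. Consider a queue of length $Q$ with arrival rate $\lambda$ and traffic intensity $\rho$, which receives $y>0$ servers in expectation. We show that the drift of $Q(Q+1)/(2\lambda)$, collisions included, is at most
$$\frac32+Q\Big(\frac{\rho}{y}-1\Big).$$
The second term is the derivative of $Q\log y$ in the direction $\rho-y$. It is therefore exactly the quantity controlled by optimality of the allocation.

The second is that no queue length bound is needed. The backlog at the horizon enters the regret through a positive linear term and a negative quadratic term. The original proof discards the quadratic term. If it is kept, the sum is bounded above for every value of the backlog.

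The argument also removes two terms from the original bound, namely the two that are quadratic in the number of servers. For non-identical mean service times, it needs no strengthened stability condition. Kim and Vojnović (2021) listed both improvements as directions for future research.

### 1.2. Related work

The closest work is Kim and Vojnović (2021), from which we take the model and the algorithm. Its queueing analysis builds on Hsu et al. (2022). The revised version, Kim and Vojnović (revised), also obtains its regret bound from a bound on the mean queue length, and it retains the dependence on the traffic slackness and on the smallest traffic intensity. We know of no other proof of the theorem.

Several ingredients of our proof are known:

- The framework is the drift-plus-penalty method (Neely 2010). It has been combined with optimistic estimates for other policies by Liu et al. (2020) and Chadaga and Modiano (2025).
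- The first-order optimality condition we use is, apart from the assignment costs, the definition of proportional fairness in Kelly (1997).
- Quadratic Lyapunov functions weighted by inverse arrival rates were used for fair sharing by Bonald and Massoulié (2001).
- Balancing a quadratic function of the terminal backlog against a linear one is a familiar device; see, e.g., Neely (2014).
- Our Lemma 3 is the argument of Abbasi-Yadkori et al. (2011), with several observations per step as in Qin et al. (2014). Kim and Vojnović use it as well.

To our knowledge, the new elements are the drift inequality in Lemma 1 and the proof built on it.

### 1.3. Organization of the paper

Section 2 describes the model. Section 3 states the algorithm and our results, and deduces the original theorem. Section 4 concludes. The remaining proofs are in the Appendix (Sections 5–7). The proof of the main theorem, in Section 5, does not use Sections 6 and 7.

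## 2. Problem formulation

Time is discrete. The job classes form a finite set $\mathcal I$ and the server classes a finite set $\mathcal J$. There are $n_j\ge1$ servers of class $j$, and $n=\sum_j n_j$.

At most one job arrives at the start of each step, independently of the past. It is of class $i$ with probability $\lambda_i>0$, and $A_i(t)$ is the indicator of this event in step $t$. Service times are geometric: each assignment of a class-$i$ job completes it with probability $\mu_i\in(0,1]$, independently. A job departs at the end of a step if at least one of its assignments completes it. With $D_i(t)$ denoting the number of class-$i$ departures, the queue lengths satisfy
$$Q_i(1)=A_i(1),\qquad Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t+1).$$
Let $\rho_i=\lambda_i/\mu_i$ and $\rho=\sum_i\rho_i$. We assume that $\rho\le n$. The original theorem concerns the case where $\mu_i=\mu$ for all $i$ and $\rho<n$.

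Assigning a class-$i$ job to a class-$j$ server yields an observed reward with mean
$$r_{i,j}=u_i^\top\Theta v_j=z_{i,j}^\top\theta,\qquad z_{i,j}=\mathrm{vec}(u_iv_j^\top),\quad \theta=\mathrm{vec}(\Theta).$$
The features $u_i,v_j\in\mathbb R^d$ are known and $\Theta$ is unknown. For some $a>0$ we have $\|\theta\|_2\le\sqrt a$ and $\|z_{i,j}\|_2\le\sqrt a$, so $|r_{i,j}|\le a$. Given the past and the current assignments, the reward noises $\eta$ are independent and satisfy $\mathbb E[e^{\alpha\eta}]\le e^{\alpha^2\kappa^2/2}$ for all $\alpha\in\mathbb R$, where $\kappa\ge0$ is a constant.

The set of feasible expected allocations is
$$\mathcal Y=\Big\{y\in\mathbb R_+^{\mathcal I\times\mathcal J}:\ \sum_i y_{i,j}\le n_j\text{ for all }j\Big\}.$$
We write $y_i=\sum_jy_{i,j}$ and $\langle r,y\rangle=\sum_{i,j}r_{i,j}y_{i,j}$.

Fix weights $w_i>0$ and parameters $V>0$ and $\gamma>a$. Given reward estimates $\hat r_{i,j}(t)\in[-a,a]$, the expected allocation $y(t)$ is a maximizer over $\mathcal Y$ of
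$$\frac1V\sum_{i:\,Q_i(t)>0}w_iQ_i(t)\log y_i-\sum_{i,j}\big(\gamma-\hat r_{i,j}(t)\big)y_{i,j}.\tag{1}$$
The logarithm forces $y_i(t)>0$ when $Q_i(t)>0$, and $\gamma>a$ forces $y_i(t)=0$ when $Q_i(t)=0$.

The oracle allocation $y^*$ maximizes $\langle r,y\rangle$ over all $y\in\mathcal Y$ such that $y_i=\rho_i$ for every $i$. In the notation of the original proof, $y^*_{i,j}=\rho_ip^*_{i,j}$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\,\langle r,\,y^*-y(t)\rangle .$$

**Additional notation.** We write $\|x\|_B=\sqrt{x^\top Bx}$. We denote by $\mathbb E_t$ the conditional expectation given the history just before the servers choose jobs in step $t$. This history determines $Q(t)=(Q_i(t))_{i\in\mathcal I}$, $\hat r(t)$ and $y(t)$.

## 3. Algorithm and performance guarantees

### 3.1. Algorithm

Number the servers $s=1,\dots,n$. Let $z_s(t)$ and $\xi_s(t)$ be the feature vector and the observed reward of the assignment made by server $s$ in step $t$. Both are zero if the server is idle. Let $\zeta=an$ and
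$$\Lambda(t)=\zeta\,\mathrm{Id}+\sum_{t'<t}\sum_{s}z_s(t')z_s(t')^\top,\qquad \hat\theta(t)=\Lambda(t)^{-1}\sum_{t'<t}\sum_s z_s(t')\xi_s(t').$$
For a parameter $S>0$, the confidence radius is
$$\sqrt{\beta(t)}=\kappa\sqrt{d^2\log(tT)}+S\sqrt\zeta .$$

**Algorithm 1** (Kim and Vojnović 2021). In each step $t=1,\dots,T$:

1. Let $\hat r_{i,j}(t)$ be the projection onto $[-a,a]$ of $z_{i,j}^\top\hat\theta(t)+\sqrt{\beta(t)}\,\|z_{i,j}\|_{\Lambda(t)^{-1}}$.
2. Compute a maximizer $y(t)$ of (1).
3. Let each server independently choose at most one job. A class-$j$ server chooses any given class-$i$ job with probability $y_{i,j}(t)/(n_jQ_i(t))$.
4. Observe the rewards of the assignments.

### 3.2. Regret analysis

**THEOREM 1.** *Assume that $\rho\le n$ and $S\ge\|\theta\|_2$. For all $V>0$, $\gamma>a$ and $T\ge1$, with $\ell=\log(T+1)$, Algorithm 1 satisfies*
$$R(T)\le\frac{\gamma^2V}{2}\sum_{i}\frac{\rho_i}{\mu_iw_i}+\frac{3(T+1)}{2V}\sum_iw_i+\Big(4\kappa d^2\sqrt n\,\ell+3S\sqrt a\,dn\sqrt\ell+4an\Big)\sqrt T.\tag{2}$$

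*Proof.* See Section 5. □

The original bound follows by comparing terms. Let $w_{\min}=\min_iw_i$, $w_{\max}=\max_iw_i$ and $c_{a,\gamma}=(\gamma+a)/(\gamma-a)$.

**COROLLARY 1** (Kim and Vojnović 2021, Theorem 1). *Assume that $\mu_i=\mu$ for all $i$, $\rho<n$, and $\|\theta\|_2\le S\le\max\{1,\sqrt a\}$. Then, for all $V>0$ and $\gamma>a$,*
$$R(T)=\tilde O\left(\frac1\mu\Big(\alpha_1\frac{V}{w_{\min}}+\alpha_2\frac{w_{\max}}{w_{\min}}\Big)+\frac1V\Big(\alpha_3\max_i\frac{w_i}{\rho_i}+\sum_iw_i\Big)T+(\alpha_4d^2+\alpha_5d)\sqrt T\right),\tag{3}$$
*where $\alpha_1=\gamma^2n$, $\alpha_2=\gamma c_{a,\gamma}n^2/(1-\rho/n)$, $\alpha_3=c_{a,\gamma}^2n^2$, $\alpha_4=a\sqrt n$ and $\alpha_5=an$. Moreover, (3) remains true with $\alpha_2=\alpha_3=0$.*

*Proof.* The first term of (2) is at most $\alpha_1V/(2\mu w_{\min})$. The second is at most $3(T/V)\sum_iw_i$. The third is $O\big(K(\alpha_4d^2+\alpha_5d)\,\ell\sqrt T\big)$, where $K=\max\{1,\kappa/a,1/\sqrt a\}$. □

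Here $\tilde O$ hides one logarithm and the constant $K$. The original proof absorbs the same constant at the end of the proof of its Lemma 6. The revised version normalizes to $a=\kappa=S=1$, and its regret bound follows from (2) by the same comparison.

**The confidence radius.** Kim and Vojnović (2021) define the radius with $S=1$. Theorem 1 covers this choice whenever $\|\theta\|_2\le1$, and in particular whenever $a\le1$. For $a>1$, the radius should be defined with $S=\sqrt a$. The next proposition shows that some such correction is needed for any proof.

**PROPOSITION 1.** *With $S=1$ and $a=10$, there is a family of instances for which $R(T)=\Omega(T)$ while the right-hand side of (3) is $\tilde O(\sqrt T)$.*

*Proof.* See Section 6. □

### 3.3. Extensions

For non-identical mean service times, Kim and Vojnović (2021, Theorem 3) require $2\sum_i\lambda_i/\min_i\mu_i-\rho<n$. Theorem 1 already covers this case under $\rho\le n$. The same drift inequality gives time-average stability whenever $\rho<n$.

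**THEOREM 2.** *If $\rho<n$, then for all $V>0$, $\gamma>a$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\sum_iw_i\,\mathbb E[Q_i(t)]\le\frac{(\gamma+a)\rho V+3\sum_iw_i}{1-\rho/n}.$$

*Proof.* See Section 7. □

This is a bound on a time average. We neither use nor reprove the bounds of Kim and Vojnović on the holding cost at a fixed time.

## 4. Conclusion

We have shown that the queueing part of the regret bound follows from a drift inequality for one queue, the first-order optimality condition of the allocation, and the maximization of a concave quadratic. This part, Lemma 2 below, holds for arbitrary reward estimates in $[-a,a]$. To analyze another optimistic estimator, such as one that exploits a low-rank $\Theta$, it therefore suffices to replace Lemma 3.

# Appendix

## 5. Proof of Theorem 1

### 5.1. Proof outline

We split the regret into a scheduling term and a learning term:
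$$R(T)=\sum_{t=1}^T\mathbb E\,\langle\hat r(t),\,y^*-y(t)\rangle+\sum_{t=1}^T\mathbb E\,\langle r-\hat r(t),\,y^*-y(t)\rangle.\tag{4}$$
Lemma 1 is the drift inequality. Lemma 2 uses it to bound the first sum, and Lemma 3 bounds the second.

### 5.2. Proof of the theorem

Let $L_i(q)=q(q+1)/(2\lambda_i)$. Throughout, $Q_i(t)/y_i(t)$ is read as $0$ when $Q_i(t)=0$.

**LEMMA 1.** *For every class $i$ and step $t$,*
$$\mathbb E_t[L_i(Q_i(t+1))]-L_i(Q_i(t))\le\frac32+Q_i(t)\Big(\frac{\rho_i}{y_i(t)}-1\Big).$$

*Proof.* In this proof we drop the indices $i$ and $t$, and all expectations are conditional on the history. If $Q=0$, the left-hand side is $\mathbb E[L(A)]=1$. So let $Q\ge1$.

A server $s$ of class $j$ chooses and completes a given job with probability $\varepsilon_s=\mu y_{i,j}/(n_jQ)$, and $\sum_s\varepsilon_s=\mu y/Q$. The job therefore stays with probability
$$p=\prod_s(1-\varepsilon_s)\le e^{-\mu y/Q}\le\frac1{1+\mu y/Q}.\tag{5}$$
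A server completes at most one job, so two distinct jobs both stay with probability $\prod_s(1-2\varepsilon_s)\le p^2$. Hence the number $N$ of jobs that stay satisfies
$$\mathbb E[N]=Qp,\qquad\mathbb E[N(N-1)]\le Q(Q-1)p^2.$$

The next queue length is $Q'=N+A$, where $A\in\{0,1\}$ has mean $\lambda$ and is independent of $N$. Since $Q'(Q'+1)=N(N-1)+2N+2A(N+1)$, we have
$$
\begin{aligned}
\mathbb E[Q'(Q'+1)]-Q(Q+1)&\le-(1-p^2)Q^2-(1-p)^2Q+2\lambda pQ+2\lambda\\
&\le(1+p)\big(2\lambda Q-(1-p)Q^2\big)-2\lambda Q+2\lambda\\
&\le\lambda^2\,\frac{1+p}{1-p}-2\lambda Q+2\lambda\\
&\le\lambda^2\Big(1+\frac{2Q}{\mu y}\Big)-2\lambda Q+2\lambda .
\end{aligned}
$$
The second line drops $-(1-p)^2Q$. The third uses $\big((1-p)Q-\lambda\big)^2\ge0$. The fourth uses $p/(1-p)\le Q/(\mu y)$, which follows from (5). Dividing by $2\lambda$ and using $\lambda\le1$ gives the claim. □

**LEMMA 2.** *For any estimates $\hat r_{i,j}(t)\in[-a,a]$ determined by the history,*
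$$\sum_{t=1}^T\mathbb E\,\langle\hat r(t),\,y^*-y(t)\rangle\le\frac{\gamma^2V}{2}\sum_i\frac{\rho_i}{\mu_iw_i}+\frac{3(T+1)}{2V}\sum_iw_i .$$

*Proof.* The objective (1) is differentiable at its maximizer $y(t)$, and $\mathcal Y$ is convex. Its derivative at $y(t)$ towards any $x\in\mathcal Y$ is thus non-positive:
$$\frac1V\sum_iw_iQ_i(t)\Big(\frac{x_i}{y_i(t)}-1\Big)\le\sum_{i,j}\big(\gamma-\hat r_{i,j}(t)\big)\big(x_{i,j}-y_{i,j}(t)\big).\tag{6}$$
Taking $x=y^*$, for which $x_i=\rho_i$, gives
$$\langle\hat r(t),\,y^*-y(t)\rangle\le\sum_i\left[\gamma\big(\rho_i-y_i(t)\big)-\frac{w_i}VQ_i(t)\Big(\frac{\rho_i}{y_i(t)}-1\Big)\right].$$

Both terms in the bracket are bounded by drifts. For the first, a union bound over the servers gives $\mathbb E_t[D_i(t)]\le\mu_iy_i(t)$, so
$$\rho_i-y_i(t)\le\frac1{\mu_i}\,\mathbb E_t[Q_i(t+1)-Q_i(t)].$$
For the second we use Lemma 1. With
$$\Phi(q)=\sum_i\Big(\frac{\gamma}{\mu_i}q_i-\frac{w_i}VL_i(q_i)\Big),$$
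we obtain
$$\langle\hat r(t),\,y^*-y(t)\rangle\le\mathbb E_t[\Phi(Q(t+1))]-\Phi(Q(t))+\frac3{2V}\sum_iw_i .$$

Take expectations and sum over $t\le T$. The terms in $\Phi$ telescope to $\mathbb E[\Phi(Q(T+1))]-\mathbb E[\Phi(Q(1))]$. Since $\mathbb E[L_i(Q_i(1))]=1$, we have $-\mathbb E[\Phi(Q(1))]\le\sum_iw_i/V$. Finally, for every $q\ge0$, maximizing a quadratic in each coordinate gives
$$\Phi(q)\le\sum_i\Big(\frac\gamma{\mu_i}q_i-\frac{w_i}{2V\lambda_i}q_i^2\Big)\le\frac{\gamma^2V}2\sum_i\frac{\rho_i}{\mu_iw_i}.\qquad\square$$

For the learning term, we quote the following result.

**Confidence bound** (Abbasi-Yadkori et al. 2011, Theorem 2). *Let $(\mathcal G_k)$ be a filtration. Let $x_k\in\mathbb R^m$ be $\mathcal G_{k-1}$-measurable, and let $\eta_k$ be $\mathcal G_k$-measurable with $\mathbb E[e^{\alpha\eta_k}\mid\mathcal G_{k-1}]\le e^{\alpha^2\kappa^2/2}$ for all $\alpha\in\mathbb R$. For $\zeta>0$ and $\|\theta\|_2\le S$, put*
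$$B_k=\zeta\,\mathrm{Id}+\sum_{l\le k}x_lx_l^\top,\qquad\hat\theta_k=B_k^{-1}\sum_{l\le k}x_l(x_l^\top\theta+\eta_l).$$
*For any $\delta\in(0,1]$, with probability at least $1-\delta$, for all $k\ge0$,*
$$\|\hat\theta_k-\theta\|_{B_k}\le\kappa\sqrt{\log(\det B_k/\zeta^m)+2\log(1/\delta)}+S\sqrt\zeta .$$

**LEMMA 3.** *If $S\ge\|\theta\|_2$, the estimates of Algorithm 1 satisfy*
$$\sum_{t=1}^T\mathbb E\,\langle r-\hat r(t),\,y^*-y(t)\rangle\le2d\sqrt{2nT\beta(T)\,\ell}+4an\sqrt T .$$

*Proof.* Each step adds to $\Lambda(t)$ a positive semidefinite matrix of trace at most $an=\zeta$. Hence the eigenvalues of $\Lambda(t)$ lie in $[\zeta,\zeta t]$, and
$$\log\frac{\det\Lambda(t)}{\det\Lambda(1)}\le d^2\log t.\tag{7}$$
Apply the confidence bound to the vectors $z_s(t)$, listed in lexicographic order of $(t,s)$, with $\delta=T^{-1/2}$. By (7), there is an event $\mathcal E$ of probability at least $1-T^{-1/2}$ on which $\|\hat\theta(t)-\theta\|_{\Lambda(t)}\le\sqrt{\beta(t)}$ for all $t\le T$.

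On $\mathcal E$ we have
$$0\le\hat r_{i,j}(t)-r_{i,j}\le2\sqrt{\beta(T)}\,\|z_{i,j}\|_{\Lambda(t)^{-1}}.$$
Indeed, the Cauchy-Schwarz inequality gives this for the index before projection, and the projection preserves it because $r_{i,j}\in[-a,a]$. Outside $\mathcal E$, we use $|\hat r_{i,j}(t)-r_{i,j}|\le2a$ and the fact that the entries of any allocation in $\mathcal Y$ sum to at most $n$. In both cases,
$$\langle r-\hat r(t),\,y^*-y(t)\rangle\le2\sqrt{\beta(T)}\sum_{i,j}y_{i,j}(t)\|z_{i,j}\|_{\Lambda(t)^{-1}}+4an\,\mathbf 1_{\mathcal E^c}.\tag{8}$$
By step 3 of the algorithm, the sum in (8) equals $\mathbb E_t\big[\sum_s\|z_s(t)\|_{\Lambda(t)^{-1}}\big]$.

To bound these norms, consider the positive semidefinite matrix
$$M(t)=\Lambda(t)^{-1/2}\big(\Lambda(t+1)-\Lambda(t)\big)\Lambda(t)^{-1/2}.$$
Its trace is $\sum_s\|z_s(t)\|^2_{\Lambda(t)^{-1}}\le an/\zeta=1$. Since $x\le2\log(1+x)$ on $[0,1]$,
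$$\operatorname{tr}M(t)\le2\log\big(1+\operatorname{tr}M(t)\big)\le2\log\det\big(\mathrm{Id}+M(t)\big)=2\log\frac{\det\Lambda(t+1)}{\det\Lambda(t)}.$$
By (7), the sum of these traces over $t\le T$ is at most $2d^2\ell$. The Cauchy-Schwarz inequality then gives
$$\sum_{t=1}^T\sum_{s=1}^n\|z_s(t)\|_{\Lambda(t)^{-1}}\le d\sqrt{2nT\ell}.$$
Summing (8) over $t$ and taking expectations proves the lemma. □

*Proof of the theorem.* Insert Lemmas 2 and 3 into (4), and use $\sqrt{\beta(T)}\le\kappa d\sqrt{2\ell}+S\sqrt{an}$ and $2\sqrt2\le3$. □

## 6. Proof of Proposition 1

Take one job class, with $\lambda_1=\mu_1=w_1=1$, and two server classes. Let
$$u_1=(1,0)^\top,\quad v_1=(2,0)^\top,\quad v_2=(0,1)^\top,\quad\Theta=\begin{pmatrix}1&3\\0&0\end{pmatrix},$$
with noiseless rewards, $\kappa=0$, $a=10$ and $\gamma=11$. For a large integer $V$, let $T=V^2$, $n_1=\lceil3\log T\rceil$ and $n_2=1$. Then $r_{1,1}=2$ and $r_{1,2}=3$, the oracle earns $3T$, and the right-hand side of (3) is $\tilde O(\sqrt T)$.

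With $S=1$ we have $\beta(t)=\zeta$. Until the class-2 server is first used,
$$\hat r_{1,2}(t)=1,\qquad\hat r_{1,1}(t)=2(1-\sigma+\sqrt\sigma)\in[2,3],\qquad\text{where }\sigma=\zeta/\Lambda_{11}(t)\in(0,1].$$
Without the capacity constraints, the unique maximizer of (1) is then $y_{1,2}=0$, $y_{1,1}=Q_1(t)/\big(V(\gamma-\hat r_{1,1}(t))\big)$. It is feasible if $Q_1(t)\le8Vn_1$. Let $\tau$ be the first step with $Q_1(\tau)>8Vn_1$. By induction, for all $t<\tau$ the class-2 server is unused and
$$\frac{Q_1(t)}{9V}\le y_1(t)\le\frac{Q_1(t)}{8V}.$$

If $\tau\le T$, some job has stayed through its first $8Vn_1$ steps, all of them before $\tau$. By (5) and a union bound over the jobs, $\mathbb P[\tau\le T]\le Te^{-8n_1/9}\le1/T$. The expected reward from step $\tau$ onward is thus at most $3n$.

For $t<\tau$, (5) and $y_1(t)\le Q_1(t)/8$ give $\mathbb E_t[D_1(t)]\ge\frac89y_1(t)$. At most $T$ jobs depart, so the expected reward before $\tau$ is at most $2\cdot\frac98T$. Hence $R(T)\ge\frac34T-3n$. □

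## 7. Proof of Theorem 2

Apply (6) with $x_{i,j}=\rho_in_j/\rho$. This allocation lies in $\mathcal Y$ and has $x_i=\rho_in/\rho$, and the right-hand side of (6) is at most $(\gamma+a)n$. Multiplying by $V\rho/n$ and rearranging gives
$$\sum_iw_iQ_i(t)\Big(\frac{\rho_i}{y_i(t)}-1\Big)\le(\gamma+a)\rho V-\Big(1-\frac\rho n\Big)\sum_iw_iQ_i(t).$$
Let $L(q)=\sum_iw_iL_i(q_i)$. By Lemma 1,
$$\Big(1-\frac\rho n\Big)\sum_iw_iQ_i(t)\le(\gamma+a)\rho V+\frac32\sum_iw_i+L(Q(t))-\mathbb E_t[L(Q(t+1))].$$
Take expectations and average over $t\le T$. Since $L\ge0$ and $\mathbb E[L(Q(1))]=\sum_iw_i$, the claim follows. □
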